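# Fast Private Kernel Density Estimation Without Positive Definiteness

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private kernel density estimation (DP-KDE) is known to be feasible in high dimensions for several positive definite kernels. We give a purely private mechanism for every product kernel $\prod_j\kappa(x_j-y_j)$ in which $\kappa(t)$ and $(1-\kappa(t))/t^p$ are non-increasing for $t>0$, for some finite $p$. Its time per record and per query is nearly linear in the dimension $d$. It covers the product Epanechnikov and tricube kernels, and extends to $\exp(-\|x-y\|_p)$ for every finite $p\ge1$. The latter was known only for $p\le2$.

For $p>2$, we prove that the existing framework of locality sensitive quantization needs features of size $\exp(\Omega(d^{1/2-1/p}))$. Our mechanism avoids this bound by adapting its features to the data. We also show that finiteness of $p$ is needed. Assuming local pseudorandom generators, no polynomial-time mechanism exists when $\kappa$ is flat to infinite order at the origin.

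## 1 Introduction

A density estimate is among the most useful summaries of a dataset, and publishing one can expose the individuals in it. Differential privacy (DP) [DMNS06] prevents this. General private algorithms need only polynomially many records for the task, but their running time is exponential in the dimension. The main question is therefore which density estimates can be published efficiently.

**DP-KDE.** Given a kernel $k$ and a dataset $X\subset\mathbb R^d$, the task is to release a private function that approximates $y\mapsto\frac1{|X|}\sum_{x\in X}k(x,y)$. Wagner, Naamad and Mishra [WNM23] solved it in time linear in $d$ for the Gaussian kernel. Their framework, locality sensitive quantization (LSQ), draws bounded random features before seeing the data and releases their noisy averages. Its known instances are positive definite kernels.

This leaves out many standard kernels. The usual multivariate estimator in statistics multiplies a one-dimensional kernel over the coordinates [Sco92]. The Epanechnikov, biweight, triweight, cosine and tricube kernels are common choices, and none is positive definite. Neither is $\exp(-\|x-y\|_p)$ for $p>2$ and $d\ge3$.

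In this paper we show that, for product kernels, efficiency is governed by the shape of the peak at the origin.

### 1.1 Our Results

A *profile* is an even function $\kappa:\mathbb R\to[0,1]$ that is non-increasing on $[0,\infty)$ and has $\kappa(0)=1$. A *product kernel* has the form $k(x,y)=\prod_{j=1}^d\kappa_j(x_j-y_j)$ for profiles $\kappa_j$. A profile has *flatness at most $p$* if
$$\frac{1-\kappa(t)}{t^p}\quad\text{is non-increasing on }(0,\infty).$$
This condition does not depend on the bandwidth.

**Theorem 1.1 (DP-KDE for product kernels).** *For every $p\ge1$ there is a constant $C$ with the following property. Let $k$ be a product kernel whose profiles have flatness at most $p$, and let data and queries lie in $\{0,\dots,2^b-1\}^d$. Then the KDE can be released with $\epsilon$-DP and $(\alpha,\eta)$-approximation whenever $n\ge\tilde O(db/(\epsilon\alpha^C))$, at the following costs:*

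- *Curator time: $\tilde O(ndb/\alpha^C)$.*
- *Output size: $\tilde O(db/\alpha^C)$.*
- *Client time: $\tilde O(db/\alpha^C)$.*

Here $\tilde O$ hides powers of $\log(db/\eta)$ and constants that depend on $p$. For the standard kernels, the grid can be removed.

**Corollary 1.2.** *The same bounds hold on all of $\mathbb R^d$, without the factor $b$, for the product Epanechnikov, biweight, triweight, cosine and tricube kernels. They also hold for $\exp(-\|x-y\|_p^p)$ and $\exp(-\|x-y\|_p)$, for every fixed $1\le p<\infty$.*

When the peak has nonzero curvature, a second construction makes the sample complexity independent of $d$.

**Theorem 1.3 (curved peaks).** *Let $\kappa$ be an integrable Lipschitz profile that is $C^3$ near $0$, with $\kappa''(0)<0$. There is a constant $C$, depending only on $\kappa$, such that its product kernel on $\mathbb R^d$ has an $\alpha$-approximate $(1,\alpha^{-C},1)$-LSQ family. Its KDE can be released with $\epsilon$-DP and $(\alpha,\eta)$-approximation whenever $n\ge\log^2(1/\eta)/(\epsilon\alpha^C)$.*

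For flatter peaks, LSQ cannot give polynomial bounds.

**Theorem 1.4 (limit of LSQ).** *Fix $p>2$. Let $k$ be $\exp(-\|x-y\|_p)$, or the product kernel of a non-constant profile with $1-\kappa(t)=O(|t|^p)$. For large $d$, every $0.1$-approximate $(Q,R,S)$-LSQ family for $k$ on $\mathbb R^d$ has*
$$SR^2\ge\exp\big(\Omega(d^{1/2-1/p})\big).$$

For infinitely flat peaks, no efficient mechanism exists.

**Theorem 1.5 (limit of all mechanisms).** *Assume that local pseudorandom generators exist (Section 4.2). For every $A$ there is a $P$ with the following property. Let $\kappa$ be a non-constant profile with $1-\kappa(t)=O(|t|^P)$. Then its product kernel has no $(1,\frac1{10n})$-DP mechanism that achieves $(\frac1d,\frac1d)$-approximation from $n\le d^A$ records, with curator and client circuits of size $\mathrm{poly}(d)$. This holds even for $O(\log d)$-bit coordinates.*

In particular, the exponent $C$ in Theorem 1.1 cannot be bounded independently of $p$.

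| Kernel | Polynomial-size LSQ | Polynomial-time DP-KDE |
|---|---|---|
| Gaussian, Laplacian, Cauchy | Yes [WNM23] | Yes [CS21, WNM23] |
| Product Epanechnikov, biweight, triweight, cosine | Yes (Thm. 1.3) | Yes (Cor. 1.2) |
| Product tricube; $\ell_p$ kernels with $2<p<\infty$ | No (Thm. 1.4) | Yes (Cor. 1.2) |
| Product box; any infinitely flat peak | No (Thm. 1.4) | No (Thm. 1.5) |

Theorems 1.1 and 1.5 give a dichotomy for regular profiles. Suppose that $\kappa$ is non-constant and locally Lipschitz on $(0,\infty)$, and that $t\kappa'(t)$ is bounded. Suppose also that $t|\kappa'(t)|/(1-\kappa(t))$ has a limit in $[0,\infty]$ as $t\downarrow0$, taken to be $\infty$ if $\kappa=1$ near $0$. If the limit is finite, then the ratio is bounded, so $\kappa$ has finite flatness. If it is infinite, then $1-\kappa(t)=O(|t|^P)$ for every $P$.

These results concern polynomial time, and we make no claim of practicality. Our bound on $C$ in Theorem 1.1 is doubly exponential in $p$, and the best exponent remains open. We do not treat spherical kernels such as $(1-\|x-y\|_2^2)_+$.

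**Our approach.** We show that a kernel of finite flatness has a small LSQ family on every ball of a suitable metric. We quantize each coordinate at a sequence of resolutions, measured from the center of the ball. Resolution $\ell$ contributes about $2^{-\ell}$ to the kernel and costs $2^{O(\ell)}$ in feature size. When we multiply over the coordinates, we keep only the terms whose resolutions sum to $O(\log(1/\alpha))$. This one budget is shared by all coordinates, so the feature size does not grow with $d$.

The curator must then find, privately, a few small balls that contain the queries of non-negligible density. It uses the same features for this purpose. At constant accuracy, they split a large ball into cells, one of which lies mostly near the query. The coordinatewise median of that cell is a better center. Each round halves the radius.

### 1.2 Preliminaries: Kernel Density Estimation (KDE)

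The five statistical profiles vanish for $|t|>1$. On $[-1,1]$, the Epanechnikov, biweight and triweight profiles are $(1-t^2)^s$ for $s=1,2,3$, and the cosine profile is $\cos(\pi t/2)$. These have flatness at most $2$. The tricube profile $(1-|t|^3)^3$ has flatness at most $3$, and $e^{-|t|^p}$ has flatness at most $p$.

For a dataset $X$ of $n$ points, write $KDE_X(y)=\frac1n\sum_{x\in X}k(x,y)$. The *mass* of a set is the fraction of $X$ in it. Following [WNM23], a random function $\hat e$ is an *$(\alpha,\eta)$-approximation* if each fixed query $y$ satisfies
$$\Pr\big[|\hat e(y)-KDE_X(y)|\le\alpha\big]\ge1-\eta.$$
We assume $\alpha,\eta\le1/4$.

### 1.3 Preliminaries: Differential Privacy (DP)

The size $n$ is public, and neighboring datasets differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in O]\le e^\epsilon\Pr[\mathcal M(X')\in O]+\delta$ for all neighbors $X,X'$ and all events $O$. It is $\epsilon$-DP if $\delta=0$.

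**Function release.** A curator holds $X$ and publishes one private description of $\hat e$. A client evaluates $\hat e$ with no further access to $X$.

**Noisy means.** Given a budget $M$, the *noisy mean* of a function $\phi$ with values in $[-1,1]$ is
$$\frac1n\sum_{x\in X}\phi(x)+\mathrm{Laplace}\Big(\frac{2M}{\epsilon n}\Big).$$
An algorithm that accesses $X$ only through $M$ adaptively chosen noisy means is $\epsilon$-DP [DMNS06]. By a union bound, all the noise terms are at most $\tau$ in absolute value with probability $1-\eta/3$, provided that
$$n\ge\frac{2M\ln(3M/\eta)}{\epsilon\tau}.\tag{1}$$

**Computational efficiency.** As in [WNM23], upper bounds charge unit cost for arithmetic, standard random draws and standard hash evaluations. We also charge unit cost for evaluating a profile. Theorem 1.5 concerns randomized Boolean circuits.

### 1.4 Prior Work

**Generic mechanisms.** On our grid, SmallDB [BLR13] handles every kernel with polynomial sample complexity and exponential time. Thus the obstacle in Theorem 1.5 is computational. Mechanisms for smooth functions, such as [AR17], also take exponential time. A product kernel is an average of conjunctions, so the polynomial method of [TUV12] gives time $\exp(\tilde O(\sqrt d))$ for constant $\alpha$ and $b=O(\log d)$.

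**DP-KDE in high dimensions.** Coleman and Shrivastava [CS21] handled kernels that are hash collision probabilities. LSQ [WNM23] combines this approach with random Fourier features [RR07], and covers $\exp(-\|x-y\|_p^p)$ for $1\le p\le2$. Later work improved the running time and added other positive definite kernels [BLM+24, Wag26, MSW26]. Efficient release for $\exp(-\|x-y\|_p)$ with $1<p<2$ was left open in [WNM23], and was obtained in bounded regions by Gorodissky and Wagner [GW26]. Signed Fourier features apply to indefinite kernels [LHCS21], but for an indefinite profile the signed spectral measure of the product has total variation exponential in $d$.

**Hardness of private release.** Lower bounds for arbitrary output formats come from traitor tracing [DNR+09, Ull13, KMUZ16, KMUW18], with queries built from cryptographic schemes. Our tracing argument follows the hybrid and second-moment arguments of [KMUZ16, KMUW18]. Local generators were used in this setting in [Ull13]. We show that every sufficiently flat kernel can carry out the decryption.

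**Sources of our techniques.** Finding a private center by hashing and then aggregating a bucket is an idea of Nissim and Stemmer [NS18]. Shrinking a radius repeatedly through maps defined on a ball appears in nearest neighbor search for $\ell_p$ [BG19, KPS25]. Products of random linear forms were used as features in [KK12]. Truncation in an auxiliary complex variable is in the spirit of Barvinok's interpolation method [Bar16]. Theorem 1.4 applies a polynomial argument in the style of [Raz03] to the gap-$\ell_\infty$ instances of [BJKS04].

## 2 Local LSQ

In Sections 2 and 3.1 and in Appendix A, all constants depend only on $p$. Let $\mathcal U=\{0,\dots,2^b-1\}^d$ and $\psi_j=1-\kappa_j$. Each $\psi=\psi_j$ satisfies
$$\psi(s)\le\psi(t)\le(t/s)^p\,\psi(s)\qquad(0<s\le t).\tag{2}$$
The function $\psi^{1/p}$ is subadditive, because it is non-decreasing and $\psi(t)^{1/p}/t$ is non-increasing for $t>0$. By Minkowski's inequality,
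$$\Delta(x,y)=\Big(\sum_j\psi_j(x_j-y_j)\Big)^{1/p}$$
satisfies the triangle inequality. Let $B(c,\rho)\subseteq\mathcal U$ denote its closed balls. We have
$$\Delta(x,y)\le d^{1/p},\qquad1-\Delta(x,y)^p\le k(x,y)\le e^{-\Delta(x,y)^p}.\tag{3}$$

We use the definition of [WNM23], restricted to a subset of the domain.

**Definition 2.1.** An *$\alpha$-approximate $(Q,R,S)$-LSQ family for $k$ on a set $B$* is a distribution over pairs of maps $f,g:B\to[-R,R]^Q$, whose values have at most $S$ nonzero entries, such that
$$\big|k(x,y)-\mathbb E[f(x)^Tg(y)]\big|\le\alpha\qquad\text{for all }x,y\in B.$$

The next proposition is our main tool. We prove it in Section 3.1.

**Proposition 2.2 (local LSQ).** *Let $k$ be a product kernel whose profiles have flatness at most $p$. Let $\rho\ge1$ and $W=e^{\rho^p}/\alpha$. On every ball $B(c,\rho)$, the kernel has an $\alpha$-approximate $(1,R,1)$-LSQ family, where $R=W^{O(1)}$ depends only on $p,\rho,\alpha$. A pair can be sampled, stored and evaluated at cost $db\,W^{O(1)}$.*

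### 2.1 Local LSQ Mechanism for DP-KDE

The mechanism uses the proposition in two ways. Put $r=(\ln(1/\alpha))^{1/p}\ge1$.

- The *fine family* at $c$ is the $\alpha$-approximate family for $k$ on $B(c,1001r)$. Its range is $R=\alpha^{-O(1)}$.
- For $\rho\ge1000r$, let $\lambda=(\rho/100)^p$, and let $k_\lambda$ be the product kernel with profiles $1-\psi_j/\lambda$. These also have flatness at most $p$. In the metric of $k_\lambda$, the set $B(c,2\rho)$ is a ball of radius $200$. The *coarse family* at $(c,\rho)$ is the $0.1$-approximate family for $k_\lambda$ on this set. Its range $R_0$ is a constant.

Set
$$T=\lceil23R_0^4\ln(20/\alpha)\rceil,\qquad J=\lceil\log_2(3d/\eta)\rceil,\qquad I=\lceil2R^4\alpha^{-2}\ln(6/\eta)\rceil,$$
$$\tau=\min\Big\{\frac{\alpha2^{-T}}{80},\frac\alpha{R^2}\Big\},\qquad M=\Big\lceil\frac2\alpha\big(J2^T(db+1)\log_2d+I\big)\Big\rceil.$$

The *noisy median* of a set $V\subseteq\mathcal U$ is found by binary search in each coordinate $j$. Start with endpoints $-1$ and $2^b-1$. At their midpoint $a$, take the noisy mean of $1_V(x)(1[x_j\le a]-\frac12)$. Move the upper endpoint to $a$ if the result is non-negative, and otherwise move the lower endpoint. After $b$ steps, return the upper endpoint.

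**Algorithm 1: Local LSQ mechanism.**

*Curator*

1. Set $\mathcal C\leftarrow\{0\}$ and $\rho\leftarrow d^{1/p}$.
2. While $\rho\ge1000r$, start an empty list of candidates and do the following.
   - (a) For each $c\in\mathcal C$, repeat $J$ times. Draw $(f_a,g_a)_{a\le T}$ from the coarse family at $(c,\rho)$, and draw $\theta_1,\dots,\theta_T$ uniformly from $[-R_0,R_0]$. Split $B(c,2\rho)$ into $2^T$ cells by the signs of $f_a(x)-\theta_a$. Add the noisy median of every cell to the candidates.
   - (b) Discard each candidate $c'$ for which the noisy mean of $1_{B(c',\rho/6)}$ is below $3\alpha/4$.
   - (c) Scan the remaining candidates. Keep each one whose distance from all those already kept exceeds $\rho/3$, stopping if $\lfloor2/\alpha\rfloor$ have been kept.
   - (d) Let $\mathcal C$ be the kept set, and halve $\rho$.
3. For each $c\in\mathcal C$ and $i\le I$, draw $(f_{c,i},g_{c,i})$ from the fine family at $c$. Let $\widetilde F_{c,i}$ be $R$ times the noisy mean of $1_{B(c,1001r)}f_{c,i}/R$.
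4. Release $\mathcal C$ and all $g_{c,i},\widetilde F_{c,i}$.

*Client, on query $y$*

1. If no $c\in\mathcal C$ has $\Delta(y,c)\le1000r$, return $0$.
2. Otherwise take the first such $c$, and return $\frac1I\sum_i\widetilde F_{c,i}\,g_{c,i}(y)$, clipped to $[0,1]$.

The following properties are proved in Appendix A.

**Lemma 2.3 (privacy).** *Algorithm 1 is $\epsilon$-DP.*

**Lemma 2.4 (efficiency).** *The curator takes time $\tilde O(ndb\,\alpha^{-O(1)})$. The output size and client time are $\tilde O(db\,\alpha^{-O(1)})$.*

**Lemma 2.5 (centers).** *Condition on all noise terms being at most $\tau$ in absolute value. Fix $y$ such that $B(y,r)$ has mass at least $\alpha$. With probability at least $1-\eta/3$, some released center is within distance $1000r$ of $y$.*

**Lemma 2.6 (utility).** *If $n$ satisfies (1), the client's output is a $(4\alpha,\eta)$-approximation.*

## 3 DP-KDE for Product Kernels

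### 3.1 DP-KDE via Local LSQ

**Proof of Proposition 2.2.** Translate so that $c=0$. All coordinates and coordinate differences are then integers of absolute value below $2^b$.

*Step 1: One coordinate.* We omit the index $j$. Write
$$\kappa(u-v)=\min\{\kappa(u),\kappa(v)\}+E(u,v),\qquad E(u,v)=\psi(\max\{|u|,|v|\})-\psi(u-v).$$
The first term has exact features, since it equals $\Pr[s\le\kappa(u),\ s\le\kappa(v)]$ for $s$ uniform in $[0,1]$. We approximate $E$ at a sequence of resolutions.

Fix $\ell\ge1$ and let $N=N_\ell=2^{\ell+2}$. Consider the $O(Nb)$ thresholds $w_i=\frac12(1+1/N)^i\le2^b$, for $i\ge0$. Give them weights $\pi_0=\psi(w_0)$ and $\pi_i=\psi(w_i)-\psi(w_{i-1})$. The function $H(t)=\sum_{i:w_i\le t}\pi_i$ satisfies
$$H(t)\le\psi(t)\quad(t\ge0),\qquad H(t)\ge\psi\Big(\frac t{1+1/N}\Big)\quad(\tfrac12\le t\le2^b).\tag{4}$$
Let $q_i(u)$ be $Nu/w_i$ rounded toward zero. For integers $q,q'$, define
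$$\Gamma(q,q')=1\big[\max\{|q|,|q'|\}\ge N\big]-1\big[|q-q'|\ge N\big],$$
and set
$$E_\ell(u,v)=\sum_i\pi_i\,\Gamma(q_i(u),q_i(v)),\qquad E_0=0.$$

The entry $\Gamma(q,q')$ vanishes if $q=0$, if $q'=0$, or if $|q-q'|\ge2N$. Thus each column has fewer than $4N$ nonzero entries, all equal to $\pm1$. Also, $q_i(u)\ne0$ exactly when $w_i\le N|u|$. By (2) and (4),
$$\sum_i\pi_i\,1[q_i(u)\ne0]=H(N|u|)\le N^p\psi(u).\tag{5}$$

We claim that for every $\ell\ge0$,
$$|E_\ell(u,v)-E(u,v)|\le O(2^{-\ell})\,(\psi(u)+\psi(v)).\tag{6}$$
Let $a=\max\{|u|,|v|\}$ and $t=|u-v|$. Since $t\le2a$, we have $\psi(t)\le2^p\psi(a)$. This settles the case $\ell=0$.

For $\ell\ge1$, the first indicator in $\Gamma$ contributes exactly $H(a)$. The quantity $|q_i(u)-q_i(v)|$ is within $2$ of $Nt/w_i$. Hence the weighted sum of the second indicator lies between $H(t/(1+2/N))$ and $H(t/(1-2/N))$. Each of $a,t$ is zero or at least $1$. By (2) and (4), the two contributions are $(1+O(1/N))\psi(a)$ and $(1+O(1/N))\psi(t)$. This proves (6).

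*Step 2: Truncating the product.* Fix $x,y\in B(0,\rho)$. For complex $|z|<2$, define
$$e_j(z)=\sum_{\ell\ge1}z^\ell\,(E_{j,\ell}-E_{j,\ell-1})(x_j,y_j),\qquad P(z)=\prod_j\big(\min\{\kappa_j(x_j),\kappa_j(y_j)\}+e_j(z)\big).$$
By (6), the series converge and $P(1)=k(x,y)$. For $|z|\le3/2$ we have $|e_j(z)|=O(\psi_j(x_j)+\psi_j(y_j))$, and therefore $|P(z)|\le e^{O(\rho^p)}$. Cauchy's estimate bounds the Taylor coefficients of $P$ by $|P_i|\le e^{O(\rho^p)}(2/3)^i$. Thus, for a suitable $m=O(\log W)$,
$$\Big|k(x,y)-\sum_{i\le m}P_i\Big|\le\alpha/2.\tag{7}$$
We will also use the identity
$$e_j(z)\equiv(1-z)\sum_{\ell=1}^mz^\ell E_{j,\ell}(x_j,y_j)\pmod{z^{m+1}}.\tag{8}$$

*Step 3: The features.* Let $\gamma=2^{-(p+1)}$. Independently for each coordinate, draw $s$ uniformly from $[0,1]$, and draw a four-wise independent family of uniform signs $\xi_{\ell,i,q}$ for $q\ne0$. Set $\xi_{\ell,i,0}=0$. Showing the dependence on $\ell$ explicitly, define
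$$A(u)=\sum_{\ell=1}^m\gamma^\ell\sum_i\sqrt{\pi_{\ell,i}}\;\xi_{\ell,i,q_{\ell,i}(u)},$$
$$D_z(v)=(1-z)\sum_{\ell=1}^m(z/\gamma)^\ell\sum_i\sqrt{\pi_{\ell,i}}\sum_q\Gamma_\ell(q,q_{\ell,i}(v))\,\xi_{\ell,i,q}.$$
Both have mean zero, and $\mathbb E[A(u)D_z(v)]=(1-z)\sum_{\ell\le m}z^\ell E_\ell(u,v)$. Put
$$f(x)=\prod_j\big(1[s_j\le\kappa_j(x_j)]+A_j(x_j)\big),\qquad g_z(y)=\prod_j\big(1[s_j\le\kappa_j(y_j)]+D_{j,z}(y_j)\big).$$
Then $g_z(y)$ is a polynomial in $z$ with real coefficients. Let $g(y)$ be the sum of its coefficients of degree at most $m$. Independence of the coordinates and (8) give
$$\mathbb E[f(x)g(y)]=\sum_{i\le m}P_i.\tag{9}$$

*Step 4: Bounding the range.* Let $|z|=\gamma^2$. By (5) and the sparsity of $\Gamma_\ell$,
$$\mathbb EA(u)^2\le\sum_\ell\gamma^{2\ell}N_\ell^p\,\psi(u)=O(\psi(u)),\qquad\mathbb E|D_z(v)|^2\le16\sum_\ell\gamma^{2\ell}N_\ell^{p+1}\psi(v)=O(\psi(v)).$$
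Suppose that $G$ is a complex linear combination of four-wise independent signs, with $\mathbb E|G|^2=\sigma^2$, and that $\beta\in\{0,1\}$. Expanding the fourth power, in which the odd moments vanish, gives
$$\mathbb E|\beta+G|^4\le1+6\sigma^2+3\sigma^4\le e^{6\sigma^2}.$$
Multiplying over the coordinates, $f(x)$ and $g_z(y)$ have $L^4$ norm at most $e^{O(\rho^p)}$. Apply Cauchy's formula on the circle $|z|=\gamma^2$, together with Minkowski's inequality. It follows that both $f(x)$ and $g(y)$ have $L^4$ norm at most
$$K=(m+1)\gamma^{-2m}e^{O(\rho^p)}=W^{O(1)}.$$

Clip $f$ and $g$ to $[-R,R]$, where $R=4K^3/\alpha$. This changes their product by at most $|fg|(|f|+|g|)/R$. By Hölder's inequality, the expected change is at most $2K^3/R=\alpha/2$. Together with (7) and (9), this proves the approximation guarantee.

Each coordinate stores one threshold and one hash function. The sums $A(u)$ and $D_z(v)$ have $O(b4^m)$ terms, and multiplication modulo $z^{m+1}$ takes $O(dm^2)$ operations in total. The cost is therefore $db\,W^{O(1)}$. ∎

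**Proof of Theorem 1.1.** We have $2^T,R,1/\tau\le\alpha^{-O(1)}$ and $M=\tilde O(db\,\alpha^{-O(1)})$. Substitute these into (1), and apply Lemmas 2.3, 2.4 and 2.6 with $\alpha/4$ in place of $\alpha$. ∎

Corollary 1.2 is proved in Appendix B.

### 3.2 DP-KDE via Signed Fourier Features

For a curved peak, we approximate the product kernel by a short signed combination of positive definite product kernels. In this section, constants depend on $\kappa$.

**Proof of Theorem 1.3.** The hypotheses imply that $\psi=1-\kappa$ is within constant factors of $\min\{1,t^2\}$. Let $\varphi_0(t)=(1+a|t|)e^{-a|t|}$, whose Fourier transform is $\hat\varphi_0(\omega)=4a^3/(a^2+\omega^2)^2$. Fix $a$ large enough that $\psi\le\frac32(1-\varphi_0)$ everywhere. There is then a $c\in(0,\frac12]$ with $\psi\ge c(1-\varphi_0)$. Hence
$$|\kappa-\varphi_0|\le(1-c)(1-\varphi_0).\tag{10}$$

Let $U$ be the average of four independent uniform variables on $[-1,1]$. For a small constant $h$ and for $\ell\ge1$, define
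$$\varphi_\ell(t)=\frac{\mathbb E\,\kappa(t+h2^{-\ell}U)}{\mathbb E\,\kappa(h2^{-\ell}U)}.$$
Since $\kappa$ is Lipschitz, $|\varphi_\ell-\kappa|=O(h2^{-\ell})$. On a fixed neighborhood of $0$, the second derivative of $\varphi_\ell-\kappa$ is also $O(h2^{-\ell})$. This difference is even and vanishes at $0$. Therefore
$$|\varphi_\ell-\kappa|\le O(h2^{-\ell})(1-\varphi_0),\tag{11}$$
with a constant independent of $h$.

Set $K_z=\varphi_0+\sum_{\ell\ge1}z^\ell(\varphi_\ell-\varphi_{\ell-1})$. Then $K_1=\kappa$ and $K_z(0)=1$. Let $\varrho=1+c/2$. For complex $|z|\le\varrho$, inequalities (10) and (11) give
$$|K_z-\varphi_0|\le\big(\varrho(1-c)+O(h)\big)(1-\varphi_0).$$
Fix $h$ small enough that the factor in parentheses is at most $1$. Then $|K_z|\le1$.

Next, $\hat\kappa$ is bounded, and the characteristic function of $U$ is $O(\omega^{-4})$. Thus $|\hat\varphi_\ell|\le O(16^\ell)\hat\varphi_0$. Consequently there is a $\gamma\in(0,1)$ such that $|\hat K_z-\hat\varphi_0|\le\hat\varphi_0/2$ for all real $z\in[0,\gamma]$. For these $z$, the function $K_z$ is the characteristic function of the even density $\hat K_z/(2\pi)$.

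Fix $x,y$ and let $P(z)=\prod_jK_z(x_j-y_j)$. We extrapolate to $z=1$ from the nodes $z_i=\gamma i/m$, for $0\le i\le m$. Let $c_i$ be the Lagrange weights. Hermite's remainder formula gives
$$\Big|P(1)-\sum_ic_iP(z_i)\Big|=\frac1{2\pi}\Big|\oint_{|\zeta|=\varrho}\frac{P(\zeta)}{\zeta-1}\prod_i\frac{1-z_i}{\zeta-z_i}\,d\zeta\Big|\le\frac{\varrho^{-m}}{\varrho-1}.$$
This is at most $\alpha$ for some $m=O(\log(1/\alpha))$. The weights satisfy
$$L:=\sum_i|c_i|\le\sum_i\frac{(m/\gamma)^m}{i!\,(m-i)!}\le(2e/\gamma)^m=\alpha^{-O(1)}.$$

Choose $i$ with probability $|c_i|/L$. Draw the coordinates of $\omega\in\mathbb R^d$ independently from $\hat K_{z_i}/(2\pi)$, and draw $\beta$ uniformly from $[0,2\pi]$. Put
$$f(x)=\sqrt{2L}\cos(\omega^Tx+\beta),\qquad g=\mathrm{sign}(c_i)\,f.$$
Then $\mathbb E[f(x)g(y)]=\sum_ic_iP(z_i)$. This is the required family, with range $R=\sqrt{2L}$.

To release the KDE, run the curator's step 3 and the client's average with this one family on all of $\mathbb R^d$. Hoeffding's inequality and (1), with $M=I$ and $\tau=\alpha/R^2$, give error $3\alpha$ with probability $1-\eta$. Rescaling $\alpha$ completes the proof. ∎

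## 4 Lower Bounds

### 4.1 Kernels Without Small LSQ Families

**Proof of Theorem 1.4.** In the product case, fix $t_0>0$ with $\kappa(t_0/4)<1$. In the $\ell_p$ case, let $t_0=1$. Let $V=\{it_0/N:0\le i<N\}$, where $N=\lceil C_0d^{1/p}\rceil$. For a large constant $C_0$, we have $k(x,y)\ge0.9$ whenever $\|x-y\|_\infty\le t_0/N$.

Let $T$ be the walk on the path $V$ that moves to each neighbor with probability $1/4$ and otherwise stays. It is symmetric, and its eigenvalues are $\cos^2(\pi i/(2N))$ for $0\le i<N$. All except the first lie in $[0,1-N^{-2}]$. Let $\Pi$ be the matrix that resamples uniformly from $V$, and put $T_\theta=(1-\theta)T+\theta\Pi$. The matrices $T$ and $\Pi$ share an orthonormal eigenbasis. It follows that $T_\theta$ has operator norm at most $1$ for complex $|\theta|\le N^{-2}$.

Given an LSQ family, let $W=SR^2$ and define the polynomial
$$F(\theta)=N^{-d}\sum_{x,y\in V^d}T_\theta^{\otimes d}(x,y)\,\mathbb E[f(x)^Tg(y)].$$
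Since $\|f(x)\|_2^2,\|g(y)\|_2^2\le W$, Cauchy–Schwarz gives $|F(\theta)|\le W$ for $|\theta|\le N^{-2}$.

For real $\theta\in[0,1]$, the value $F(\theta)$ is within $0.1$ of $\mathbb Ek(x,y)$, where $x$ is uniform and $y$ is one step of $T_\theta^{\otimes d}$ from $x$. Thus $|F|\le1.1$ on $[0,1]$, and $F(0)\ge0.8$. At $\theta_1=C_1/d$, the number of coordinates with $|x_j-y_j|\ge t_0/4$ is binomial with mean $\Omega(C_1)$. The kernel tends to zero as this number grows. Hence $F(\theta_1)\le0.2$ for a large constant $C_1$.

On the interval $[0,N^{-2}/2]$, the Taylor polynomial of $F$ of degree $m=\lceil\log_2(10W)\rceil$ is within $W2^{-m}\le0.1$ of $F$. Because $p>2$, this interval contains $\theta_1$ for large $d$. The Taylor polynomial is bounded by $1.2$ there, and drops by at least $0.4$ between $0$ and $\theta_1$.

Markov's inequality states that a degree-$m$ polynomial bounded by $B$ on an interval of length $L$ has derivative at most $2m^2B/L$ on it. Therefore $0.4\,d/C_1\le4.8\,m^2N^2$, and $m=\Omega(d^{1/2-1/p})$. ∎

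### 4.2 Kernels Without Efficient Mechanisms

**The assumption.** We assume that for every integer $c$ there are a constant $\ell$ and a family $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda^c}$ with two properties. Each output bit $G_i$ depends on $\ell$ input bits. Polynomial-size circuits distinguish the output on a uniform seed from a uniform string with only negligible advantage. By composition, this follows from any such generator of stretch $\lambda^{1+\Omega(1)}$, a standard assumption used, for example, in [JLS21].

**Proof of Theorem 1.5.** Take $A$ to be a positive integer. Let $G$ have output length $\lambda^{A+1}$ and locality $\ell$. Set
$$h=2A+3,\qquad L=h+h\ell+2^\ell,\qquad P=2L+2.$$
Let $s\to0$ through powers of $1/2$, and put $\lambda=s^{-(L+1)}$ and $d=2L\lambda$. Then $d(1-\kappa(s))=O(1/\lambda)$. Suppose that the mechanism exists. For small $s$, it uses $n\le\lambda^{A+1}$ records.

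*Step 1: KDE queries perform table lookups.* Since $\kappa$ is non-constant, telescoping gives a non-negative multiple $u=O(1)$ of $s$ such that
$$a_0=\kappa(u),\qquad a_1=\kappa(u+s),\qquad a_0-a_1=\Omega(s).$$

In a *lookup*, one of the record and the query holds a table $T\in\{0,1\}^\lambda$, and the other holds an index $c\in[\lambda]$. The result is $T[c]$. Give each lookup a block of coordinates indexed by $[\lambda]\times\{0,1\}$. Encode the table by placing $-s(T[c']\oplus e)$ at each position $(c',e)$. Encode the index by placing $u$ at $(c,0)$ and zero elsewhere. The client can flip the result by exchanging the two halves of its block.

Suppose that a record $x$ and a query have $L$ lookups, with results $w\in\{0,1\}^L$. Let $y_\phi$ be the query with flips $\phi\in\{0,1\}^L$. Every coordinate other than the indexed ones contributes $1$ or $\kappa(s)$. Hence
$$k(x,y_\phi)=\prod_{l=1}^La_{w_l\oplus\phi_l}+O(1/\lambda).$$
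The inverse of $\begin{pmatrix}a_0&a_1\\a_1&a_0\end{pmatrix}^{\otimes L}$ has $\ell_\infty$ operator norm $(a_0-a_1)^{-L}=O(s^{-L})$. So, with probability $1-2^L/d$, the $2^L$ KDE answers determine the fraction of records having each result $w$, up to error $O(s^{-L}/\lambda)=O(s)$. A polynomial-size circuit can therefore estimate the dataset average of any fixed Boolean function of the $L$ results, with expected error $o(1)$.

*Step 2: The dataset.* Draw independent seeds $z_{a,c}\in\{0,1\}^\lambda$ for $a\in[h]$ and $c\in[\lambda]$. To give record $i$ a bit $\beta_i$, draw $r_{i,1},\dots,r_{i,h}$ uniformly subject to $\bigoplus_ar_{i,a}=\beta_i$. The record holds the input positions of $G_i$, its truth table, and the $h$ tables
$$T_{i,a}[c]=G_i(z_{a,c})\oplus r_{i,a}.$$
Query $v\in[\lambda]^h$ holds the indices $v_a$ and the seeds $z_{a,v_a}$. The bit
$$D_i(v)=\bigoplus_a\big(T_{i,a}[v_a]\oplus G_i(z_{a,v_a})\big)$$
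equals $\beta_i$. It is a fixed function of $L$ lookups: $h$ into the record's tables, $h\ell$ into the query's seeds, and $2^\ell$ into the padded truth table. Step 1 gives an estimate $e(v)\in[0,1]$ of $\frac1n\sum_iD_i(v)$.

*Step 3: One record has influence.* Draw $v$ uniformly. As we change the bits $\beta_1,\dots,\beta_n$ from $0$ to $1$ in order, $\mathbb Ee(v)$ increases by $1-o(1)$. Some step $i$ therefore increases it by at least $1/(2n)$. Give the earlier records bit $1$, the later records bit $0$, and record $i$ a uniform bit. With $\chi_v=2D_i(v)-1$, we get
$$\mathbb E[e(v)\chi_v]\ge\frac1{4n}.$$

Now consider a second experiment, in which the tables $T_{i,1},\dots,T_{i,h}$ are uniformly random. For fixed $v$, the value $e(v)\chi_v$ is efficiently computable from the dataset and the seeds $z_{a,v_a}$. The other seeds enter only through their images under $G$. Replacing those images by uniform strings changes the expectation negligibly in either experiment.

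After this replacement, the two experiments coincide. All table entries at positions $c\ne v_a$ are independent and uniform. So are the entries $T_{i,a}[v_a]$, since $\beta_i$ is uniform in the first experiment. Thus, in the second experiment, for small $s$,
$$\mathbb E[e(v)\chi_v]\ge\frac1{5n}.\tag{12}$$

*Step 4: Privacy forbids this influence.* Stay in the second experiment. Let $\bar e(v)$ be $e(v)$ averaged over the client's coins, and let $Z=\lambda^{-h}\sum_v\bar e(v)\chi_v$. For fixed seeds and records, $|Z|$ is a $[0,1]$-valued function of the curator's output. Define $Z'$ with the same signs $\chi_v$, but with the curator run after replacing record $i$ by the origin. Privacy gives
$$\mathbb E|Z|\le3\,\mathbb E|Z'|+\frac1{10n}.$$
The output used in $Z'$ is independent of the tables of record $i$. As functions of those tables, the $\chi_v$ are distinct parities up to sign, so they are orthonormal. Hence $\mathbb E[Z'^2]\le\lambda^{-h}\le1/(\lambda n^2)$. It follows that $\mathbb EZ\le(0.1+o(1))/n$, contradicting (12). ∎

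## A Analysis of the Local LSQ Mechanism

**Proof of Lemma 2.3.** Every execution has at most $\log_2d$ rounds, and $|\mathcal C|\le2/\alpha$ throughout. A round produces at most $(2/\alpha)J2^T$ candidates. Each uses $db$ noisy means for its median and one in step 2(b). Step 3 uses at most $2I/\alpha$ more. The total is at most $M$, and the data are accessed in no other way. ∎

**Proof of Lemma 2.4.** A coarse feature costs $O(db)$ to evaluate, a fine feature costs $db\,\alpha^{-O(1)}$, and a distance costs $O(d)$. In one repetition of step 2(a), assigning the records to cells takes time $O(Tndb)$. The medians of these cells and their tests in step 2(b) take time $O(2^Tndb)$. Step 2(c) costs $O(d/\alpha)$ per candidate. There are $O(J\alpha^{-1}\log d)$ repetitions in all.

Step 3 evaluates $O(I/\alpha)$ fine features on each record and releases their descriptions. The client computes $O(1/\alpha)$ distances and $I$ features. Substituting the parameters gives the bounds. ∎

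**Proof of Lemma 2.5.** Fix the sequence of noise terms, which is independent of all other random choices. We maintain the invariant that some $c\in\mathcal C$ has $\Delta(y,c)\le\rho$. It holds initially by (3). Suppose that it holds at the start of a round, and consider one repetition of step 2(a) at this center $c$.

*A good cell exists.* Call $x\in B(c,2\rho)$ *near* if $\Delta(x,y)\le r$, and *far* if $\Delta(x,y)^p>3\lambda$. The ball $B(y,r)$ is contained in $B(c,2\rho)$, so the near points have mass at least $\alpha$. Since $r\le\rho/1000$, we have $r^p\le\lambda/10$. Applying (3) to $k_\lambda$ gives $k_\lambda(x,y)\ge0.9$ for near points and $k_\lambda(x,y)\le0.1$ for far points.

For the analysis only, give each $x$ the score
$$\frac{R_0}T\sum_{a=1}^T\mathrm{sign}(f_a(x)-\theta_a)\,g_a(y).$$
The score is constant on each cell. Call a cell *accepted* if its score is at least $1/2$. The expected score of $x$ is $\mathbb E[f_a(x)g_a(y)]$, which is at least $0.8$ for near points and at most $0.2$ for far points. By Hoeffding's inequality, a given near point is rejected, or a given far point is accepted, with probability at most
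$$\exp(-0.045\,T/R_0^4)\le\alpha/20.$$
With probability at least $1/2$, these misclassified points have total mass at most $\alpha/10$. Assume that this happens.

The accepted cells then have mass at least $0.9\alpha$. Cells of mass below $\alpha2^{-T}/10$ account for at most $0.1\alpha$. The other accepted cells have mass at least $0.8\alpha$, of which at most $0.1\alpha$ is far. Hence some cell $V$ has mass at least $\alpha2^{-T}/10\ge8\tau$, and at most $1/8$ of its records are far.

*Its median is close to $y$.* Let $c'$ be the noisy median of $V$. During each binary search, the exact mean is at least $-\tau$ at the upper endpoint and at most $\tau$ at the lower endpoint. The final endpoints are consecutive integers. So at least $3/8$ of the records in $V$ have $x_j\le c'_j$, and at least $3/8$ have $x_j\ge c'_j$.

It follows that at least $1/4$ of the records in $V$ are not far and satisfy $|x_j-y_j|\ge|c'_j-y_j|$. By monotonicity,
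$$\psi_j(c'_j-y_j)\le4\,\mathbb E_{x\in X\cap V}\big[\psi_j(x_j-y_j)\,1[x\text{ is not far}]\big].$$
Summing over $j$ gives $\Delta(c',y)^p\le12\lambda$. Thus $\Delta(c',y)\le0.12\rho$. The $J$ repetitions produce such a candidate with probability at least $1-2^{-J}$.

*A close center is kept.* The ball $B(c',\rho/6)$ contains $B(y,r)$, so $c'$ survives step 2(b). Every survivor has mass at least $\alpha/2$ in its ball of radius $\rho/6$. For survivors at pairwise distances above $\rho/3$, these balls are disjoint. No such set has more than $2/\alpha$ members, so step 2(c) returns a maximal one. Some kept center is therefore within $\rho/3$ of $c'$, and within $\rho/3+0.12\rho<\rho/2$ of $y$. This restores the invariant.

The total failure probability is at most $2^{-J}\log_2d\le\eta/3$. The loop ends with $\rho<1000r$. ∎

**Proof of Lemma 2.6.** Fix $y$. With probability at least $1-2\eta/3$, all noise terms are at most $\tau$ in absolute value, and the conclusion of Lemma 2.5 holds if its premise does. Assume both.

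If the client finds no center, then $B(y,r)$ has mass below $\alpha$. By (3), every point outside this ball has $k(x,y)\le\alpha$. Thus $KDE_X(y)\le2\alpha$, and the answer $0$ is accurate.

Otherwise, let $c$ be the chosen center, and let $B=B(c,1001r)$. Then $B\supseteq B(y,r)$. There are four sources of error, each at most $\alpha$:

1. The omitted records outside $B$ have $k(x,y)\le\alpha$.
2. The fine family has bias at most $\alpha$ on $B$.
3. The variables $\frac1n\sum_{x\in X\cap B}f_{c,i}(x)g_{c,i}(y)$ are independent given $c$, and lie in $[-R^2,R^2]$. By Hoeffding's inequality, their average is within $\alpha$ of its expectation, except with probability $\eta/3$.
4. The noise changes the answer by at most $R^2\tau\le\alpha$.

Clipping the answer does not increase the error. ∎

## B Extensions to Real Coordinates and Other Kernels

**Proof of Corollary 1.2.** First consider the listed product kernels. Their profiles satisfy $\kappa(B)=O(1/B)$ and $1-\kappa(2/B)=O(1/B)$ for $B\ge4$.

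Draw $\omega$ uniformly from $[B^{-2},2B^{-2}]$ and $\theta$ uniformly from $[0,1]$, and publish them. Replace each coordinate $u$, in both records and queries, by
$$u'=\frac{(\omega u+\theta)\bmod1}\omega\in[0,B^2).$$
Consider two coordinates with difference $t=u-v$.

- If $|t|\le B$, then $u'-v'=t$ except with probability at most $2/B$.
- If $|t|>B$, then $|u'-v'|\le B$ requires $\omega t$ to be within $2/B$ of a nonzero integer. This forces $|t|\ge B^2/4$. In that case $\omega t$ is uniform on an interval of length at least $1/4$, so the event has probability $O(1/B)$.

In both cases, $\mathbb E|\kappa(u'-v')-\kappa(t)|=O(1/B)$.

Next, round every coordinate down to a multiple of $B^{-2}$. A difference of magnitude at least $1/B$ changes by a relative amount at most $1/B$, so by (2) its profile value changes by $O(1/B)$. For a smaller difference, both values are $1-O(1/B)$.

The change in a product of numbers in $[0,1]$ is at most the sum of the changes in its factors. Hence $KDE_X(y)$ changes by $O(d/B)$ in expectation. For a suitable $B=O(d/(\alpha\eta))$, Markov's inequality bounds the change by $\alpha/2$ with probability $1-\eta/2$.

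The new points lie on a grid with $b=O(\log(d/(\alpha\eta)))$. Rescaling it to the integers preserves flatness. Apply Theorem 1.1 with parameters $\alpha/2$ and $\eta/2$. Privacy is preserved because the map is independent of the data and acts on each record separately.

Finally, $\exp(-t^{1/p})=\mathbb E\exp(-\Lambda t)$ for a positive $1/p$-stable variable $\Lambda$, which can be sampled at constant cost [CMS76]. For $p=1$, take $\Lambda=1$. Thus
$$\exp(-\|x-y\|_p)=\mathbb E\exp(-\Lambda\|x-y\|_p^p).$$
Draw $m=O(\alpha^{-2}\log(1/\eta))$ copies of $\Lambda$. For each, scale the points by $\Lambda^{1/p}$ and run the mechanism above with parameters $\epsilon/m$, $\alpha/2$ and $\eta/(2m)$. The client averages the $m$ answers. Composition gives $\epsilon$-DP. Hoeffding's inequality and a union bound give $(\alpha,\eta)$-approximation. ∎
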